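\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\View}{\mathcal{V}}
\newcommand{\ce}{\Phi_{\mathrm{ce}}}
\newcommand{\cce}{\Phi_{\mathrm{cce}}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Data Requirements for Learning Correlated Equilibria of
Many-Player Simulation-Based Games with Subexponentially Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

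\begin{document}
\maketitle

\begin{abstract}
A sampled condition of a simulation-based game can be replayed at any number of
strategy profiles, so one may hope to save data by running more simulations. We
show that, in the worst case over games with many players, no such saving is
possible for correlated equilibria and their relatives, short of exponentially
many simulations.

Fix any class $\Phi$ of deviations on $k$ strategies. Let $V_T(\Phi)$ be the
minimax $\Phi$-regret of \emph{adversarial online} learning over $T$ optimally
weighted rounds. Consider a learner that draws $m$ i.i.d.\ conditions and makes
$Q$ adaptive queries in games with
$n\ge\mathrm{poly}(m,\log k,1/\delta)\cdot\log Q$ players. We prove that its
worst-case regret is at least $V_{m+1}(\Phi)-\delta$. A one-pass learner with
$mnk$ queries attains $V_{m+1}(\Phi)$ when its output is averaged over the
sample, so the bound is tight, including its constant.

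For large $k$, small $\epsilon$, and enough players relative to $\log Q$, it
follows that an $\epsilon$-correlated equilibrium requires
$\min\{k/\epsilon^2,(\log k)^{1/\epsilon}\}^{\Omega(1)}$ conditions, and
$\Omega(k/\epsilon^2)$ conditions once $\epsilon\le1/(64\log k)$. These bounds
are tight, respectively, up to a constant power and a factor of $\log n$, and up
to logarithmic factors. Coarse correlated equilibria need only
$O(\log(nk)/\epsilon^2)$ conditions. The proof rests on a new fingerprinting
identity, which lets a simulator with no memory read, from a single strategy
profile, how many distinct conditions went into computing it.
\end{abstract}

\section{Introduction}

In empirical game-theoretic analysis (EGTA), a game is known only through a
simulator. The simulator takes a strategy profile and a random
\emph{condition}, such as a draw of bidders' values, and returns the players'
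utilities. Cousins, Mishra, Areyan Viqueira, and Greenwald~\cite{cousins}
distinguish two costs of learning such a game. The \emph{data complexity} counts
the conditions drawn, and the \emph{query complexity} counts the calls to the
simulator. The distinction matters because conditions may be expensive to
collect, whereas a condition already in hand can be reused at will.

Those authors learn a uniform approximation of the game, which determines all
of its Lipschitz properties at once. With $n$ players and $k$ strategies each,
this takes $O(n\log k/\epsilon^2)$ conditions and at least $k^n$ queries. They
close by asking for a generic method that does only the work needed for the
property at hand. We study this question for correlated equilibria, coarse
correlated equilibria, and $\Phi$-equilibria in general. All of these can be
found with polynomially many queries, so the issue is how much data a
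query-efficient learner needs.

One generic method is well known. Give each player a no-regret algorithm, draw a
fresh condition in every round, and then discard it. This looks wasteful for two
reasons. It guards against an adversary although the conditions are i.i.d., and
it never returns to an old condition. For correlated equilibria the price is
high, since minimizing swap regret takes a number of rounds that is either
nearly linear in $k$ or exponential in $1/\epsilon$~\cite{dagan,peng}.

We prove that this method is nevertheless minimax optimal in many-player games,
among all learners that make subexponentially many queries. Write $V_T(\Phi)$ for
the minimax online $\Phi$-regret over $T$ rounds when the online learner may
choose the weights of the rounds in advance. This is within a factor of two of
the usual minimax average regret. Our results are as follows.

\begin{itemize}
\item For every deviation class $\Phi$, a learner with $m$ conditions and $Q$
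queries has worst-case regret at least $V_{m+1}(\Phi)-\delta$, provided that
$n\ge C(m/\delta)^{17}(\ln k)^2\ln(2Q)$ (Theorem~\ref{thm:main}). The learner may
use unlimited computation, revisit its conditions adaptively, and output a
distribution of any support size.

\item The one-pass method attains $V_{m+1}(\Phi)$ with $mnk$ queries, when its
output is averaged over the sample (Theorem~\ref{thm:upper}). In this sense the
minimax regret changes by at most $\delta$ as the query budget grows from $mnk$
to $\exp(n/\mathrm{poly}(m,\log k,1/\delta))$.

\item In the same regime, and for large $k$ and small $\epsilon$, the data
complexity of $\epsilon$-correlated equilibrium is
$\min\{k/\epsilon^2,(\log k)^{1/\epsilon}\}^{\Theta(1)}$, up to a factor of
$\log n$ (Corollary~\ref{cor:ce}).
\end{itemize}

For example, take $\epsilon=1/(64\log k)$, let $n$ be a sufficiently large
polynomial in $k$, and allow $e^{\sqrt n}$ queries. Then $O(\log^3k)$ conditions
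suffice for a coarse correlated equilibrium, whereas a correlated equilibrium
requires $\tilde\Theta(k)$.

The lower bound has two restrictions. It needs polynomially many players, with
an exponent that we have not optimized. It also does not cover learners that can
read entire payoff tables.

\paragraph{Related Work.}
Finite-sample guarantees in EGTA are usually derived from uniform
approximation~\cite{tuyls,areyan,cousins}; see~\cite{survey} for a survey.
Greenwald and Jafari~\cite{greenwald} introduced $\Phi$-equilibria and related
them to online learning. Our upper bound is a standard online-to-batch
conversion~\cite{ccg}, implemented with payoff queries as in~\cite{goldberg}.
Lower bounds for correlated equilibria have been proved for other resources,
including queries~\cite{hart,goldberg}, support size~\cite{soleymani}, and
computation~\cite{anagnostides}. To our knowledge, these do not bound the number
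of conditions needed by a learner that may reuse them.

Dagan et al.~\cite{dagan} and Peng and Rubinstein~\cite{peng} showed that swap
regret $\epsilon$ is achievable in $(\log k/\epsilon)^{O(1/\epsilon)}$ rounds,
and proved lower bounds using adversaries that traverse a tree. In particular,
Peng and Rubinstein bound the average swap regret below by
$\Omega(\min\{1/\log T,\sqrt{k^{1-o(1)}/T}\})$. Theorem~\ref{thm:main} turns any
such bound into a bound on data. We also prove a variant of their tree bound
with the dependence on $k$ that Corollary~\ref{cor:ce} needs. Our dual
description of online regret follows Abernethy et al.~\cite{abernethy}.

The closest work in technique is on adaptive data analysis. Hardt and
Ullman~\cite{hardt} and Steinke and Ullman~\cite{steinke} use fingerprinting
codes~\cite{boneh} to recover a sample from a sequence of accurate answers.
Deriving such attacks by integration by parts is also
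known~\cite{dwork,cai}. The attacker in~\cite{hardt,steinke} remembers the
interaction and cannot be rewound. A simulator remembers nothing, and our
learner can probe it almost exponentially often before committing to an answer.
Lemma~\ref{lem:finger} is designed for this setting. We borrow two further
ideas. Secrets that become visible only at a threshold number of samples come
from secret sharing~\cite{shamir}, and a related effect drives the examples of
Elder~\cite{elder}. Instances that reveal their secrets one at a time are
standard in optimization~\cite{nemirovski}.

\section{Approximation Framework}
\label{sec:approx}

We first define the game property to be learned, and then the online quantity
that will determine its data complexity. All proofs are in the appendices. We
write $[k]=\{1,\dots,k\}$ and $(x)_+=\max\{x,0\}$, and $\log$ is to base $2$.

A \emph{game} has players $p\in[n]$, each with strategy set $[k]$, where
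$k\ge2$, and utilities $u_p:[k]^n\to[0,1]$. A \emph{deviation class} $\Phi$ is a
set of maps $[k]\to[k]$ that contains the identity.

\begin{definition}[$\Phi$-Regret]
The \emph{$\Phi$-regret} of a distribution $\mu$ over strategy profiles is
\[
\Reg_\Phi(\mu)\doteq\max_{p\in[n]}\ \max_{\phi\in\Phi}\
\E_{s\sim\mu}\bigl[u_p(\phi(s_p),s_{-p})-u_p(s)\bigr].
\]
If $\Reg_\Phi(\mu)\le\epsilon$, then $\mu$ is an
\emph{$\epsilon$-$\Phi$-equilibrium}.
\end{definition}

The class $\ce$ of all maps defines \emph{correlated equilibria}. The class
$\cce$ of constant maps, together with the identity, defines \emph{coarse
correlated equilibria}. In the terminology of~\cite{cousins}, $\Phi$-regret is a
$2$-Lipschitz property. It is also convex in $\mu$.

\paragraph{Online Regret}
We next consider a single player who faces an arbitrary sequence of payoff
vectors.

\begin{definition}[Online Value]
A \emph{plan} for $T$ rounds consists of a probability vector $w$ on $[T]$ and,
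for each $t$ and each history $U_{<t}\in(\{0,1\}^k)^{t-1}$, a distribution
$x_t(U_{<t})$ on $[k]$. Its \emph{regret} is
\[
\max_{U_1,\dots,U_T\in\{0,1\}^k}\ \max_{\phi\in\Phi}\ \sum_{t=1}^Tw_t\,
\E_{a\sim x_t(U_{<t})}\bigl[U_t(\phi(a))-U_t(a)\bigr].
\]
The \emph{online value} $V_T(\Phi)$ is the least regret of any plan. We write
$\bar V_T(\Phi)$ for the least regret of a plan with uniform weights.
\end{definition}

Every plan extends to payoffs in $[0,1]^k$ with the same regret: play the
expectation of $x_t$ over independent unbiased roundings of the past payoffs. We
use this extension without further comment. Thus $\bar V_T(\Phi)$ is the usual
minimax average $\Phi$-regret.

Lower bounds on the online value are witnessed by random sequences. An
\emph{adversary} consists of jointly random $U_1,\dots,U_T\in[0,1]^k$ and
$\phi\in\Phi$, together with $\sigma$-fields $\mathcal F_t$ such that $U_{<t}$ is
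$\mathcal F_t$-measurable. Its \emph{margin} in round $t$ is
\[
\gamma_t\doteq\E\Bigl[\min_{a\in[k]}
\E\bigl[U_t(\phi(a))-U_t(a)\bigm|\mathcal F_t\bigr]\Bigr].
\]

\begin{lemma}[Duality]
\label{lem:dual}
Every adversary satisfies $\min_t\gamma_t\le V_T(\Phi)$. Equality holds for some
adversary with $U_t\in\{0,1\}^k$ and $\mathcal F_t=\sigma(U_{<t})$. Moreover,
$\frac12\bar V_T(\Phi)\le V_T(\Phi)\le\bar V_T(\Phi)$.
\end{lemma}

\section{Learning Framework}
\label{sec:learn}

We use the model of~\cite{cousins}, with conditions in $[0,1]$.

\begin{definition}[Simulation-Based Game]
A \emph{simulation-based game} consists of conditional utilities
$u_p(s;y)\in[0,1]$ and a distribution $\D$ over conditions $y\in[0,1]$. Regret is
always measured in the expected game, whose utilities are
$u_p(s)\doteq\E_{y\sim\D}[u_p(s;y)]$.
\end{definition}

\begin{definition}[Learner]
An \emph{$(m,Q)$-learner} is a randomized procedure that knows $n$, $k$, and
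$\Phi$, and observes $m$ independent draws from $\D$. It makes at most $Q$
adaptive queries. A query names any profile $s$ and any condition $y$, and
returns $(u_p(s;y))_{p\in[n]}$. The learner then outputs a distribution $\mu$
over profiles.
\end{definition}

The output can be judged in two ways. The \emph{ex post} regret is the random
variable $\Reg_\Phi(\mu)$. The \emph{ex ante} regret is $\Reg_\Phi(\E\mu)$, where
the expectation is over the sample and the learner's coins. The latter is the
players' incentive to disobey a mediator who runs the learner in private and
recommends a profile drawn from $\mu$. By convexity, it is at most the expected
ex post regret.

\paragraph{One-Pass Sampling}
Algorithm~\ref{alg:ops} runs a plan for every player and uses each condition in
one round only. It draws $(T-1)\ell$ conditions and makes $nk$ queries at each.

\begin{algorithm}[t]
\caption{One-Pass Sampling}
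\label{alg:ops}
\begin{algorithmic}[1]
\State \textbf{input:} a plan $(w,x)$ for $T$ rounds and a batch size $\ell$
\For{$t=1,\dots,T$}
  \State $\mu_t\gets\bigotimes_{p\in[n]}x_t(U_{p,1},\dots,U_{p,t-1})$
  \If{$t<T$}
    \State draw $y^1,\dots,y^\ell\sim\D$ and $s^1,\dots,s^\ell\sim\mu_t$, all
    independently
    \State $U_{p,t}(a)\gets\frac1\ell\sum_{j=1}^{\ell}u_p(a,s^j_{-p};y^j)$ for
    all $p\in[n]$ and $a\in[k]$
  \EndIf
\EndFor
\State \Return $\mu=\sum_tw_t\mu_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantees for One-Pass Sampling]
\label{thm:upper}
The following hold in every simulation-based game, for every $\beta\in(0,1)$.
\begin{enumerate}
\item With an optimal plan and $\ell=1$, we have
$\Reg_\Phi(\E\mu)\le V_T(\Phi)$.
\item With an optimal plan and any $\ell$, we have
$\Reg_\Phi(\mu)\le V_T(\Phi)+\sqrt{2\ln(2nkT/\beta)/\ell}$ with probability at
least $1-\beta$.
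\item With an optimal uniformly weighted plan and $\ell=1$, we have
$\Reg_\Phi(\mu)\le\bar V_T(\Phi)+\sqrt{8\ln(n|\Phi|/\beta)/T}$ with probability
at least $1-\beta$.
\end{enumerate}
\end{theorem}

\section{Optimality of One-Pass Sampling}
\label{sec:lower}

We can now state the main result.

\begin{theorem}[Data Lower Bound for Query-Bounded Learners]
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\Phi$ be any
deviation class on $k\ge2$ strategies, let $m,Q\ge1$ and $\delta\in(0,1)$, and
suppose that
\begin{equation}
\label{eq:players}
n\ \ge\ C\,(m/\delta)^{17}\,(\ln k)^2\,\ln(2Q).
\end{equation}
Then for every $(m,Q)$-learner there is an $n$-player simulation-based game on
which its output satisfies
\[
\Reg_\Phi(\E\mu)\ge V_{m+1}(\Phi)-\delta
\qquad\text{and}\qquad
\E\bigl[(V_{m+1}(\Phi)-\Reg_\Phi(\mu))_+\bigr]\le\delta .
\]
The conditional utilities of this game lie in $\{0,1\}$, and $\D$ is uniform on
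$O(m/\delta)$ conditions.
\end{theorem}

Part 1 of Theorem~\ref{thm:upper}, with $T=m+1$, matches this bound.

\begin{corollary}[Minimax Regret]
\label{cor:minimax}
If~\eqref{eq:players} holds and $Q\ge mnk$, then the minimax ex ante regret of
$(m,Q)$-learners over $n$-player, $k$-strategy games lies in
$[V_{m+1}(\Phi)-\delta,\ V_{m+1}(\Phi)]$.
\end{corollary}

Some requirement on $n$ is unavoidable. A sample of $O(n\log k/\epsilon^2)$
conditions defines a uniform approximation of the game, and
Algorithm~\ref{alg:ops} can be run on resamples from it. Hence reuse does help
when the players are few.

We now construct the hard games. Each player faces a private copy of an optimal
adversary. Given a profile, the simulator counts the conditions whose
fingerprints the profile carries. If it finds $t-1$ of them, it pays out round
$t$ of each adversary. We will show that the count never includes a condition
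outside the sample, and that a profile with count $t-1$ is nearly uncorrelated
with the adversaries' moves from round $t$ onward. On average, the players then
regret that profile by the margin $\gamma_t$.

For the construction, put $T\doteq m+1$ and $V\doteq V_T(\Phi)$, and set
\begin{equation}
\label{eq:params}
M\doteq\Bigl\lceil\frac T\delta\Bigr\rceil,\qquad
B\doteq\Bigl\lceil\frac{16T^2\ln(2k)}{\delta^2}\Bigr\rceil,\qquad
b\doteq\frac{\delta}{3BT^2\sqrt{\ln(2M)}},\qquad
\theta\doteq\frac\delta T .
\end{equation}
These are, in order, the number of possible conditions, the number of values of
a digit, a noise scale, and a detection threshold. The analysis loses $11\delta$
in total, and we rescale $\delta$ at the end.

\paragraph{Regret Trees}
First, we let the adversary draw one uniform digit per round. A \emph{regret
tree} assigns a vector $U_t(e_{\le t})\in\{0,1\}^k$ to each prefix of each
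$e\in\{0,\dots,B-1\}^T$, and a deviation $\phi_e\in\Phi$ to each full sequence.
Define the gain
\[
g_t(a;e)\doteq U_t(e_{\le t})(\phi_e(a))-U_t(e_{\le t})(a).
\]
Let $g_{t,c}(a;e)$ be its average over the digits $e_{c+1},\dots,e_T$, so that
$g_{t,T}=g_t$. The tree's margin is
$\gamma_t=\E_e[\min_ag_{t,t-1}(a;e)]$, with $e$ uniform.

\begin{lemma}[Existence of Regret Trees]
\label{lem:tree}
There is a regret tree with $\gamma_t\ge V-\delta$ for every $t\in[T]$.
\end{lemma}

We fix such a tree from now on.

\paragraph{Threshold Fingerprints}
Next, we hide the $c$-th digit so that any $c$ conditions together reveal it,
and so that any use of it leaves the fingerprints of at least $c$ conditions.

\begin{definition}[Level-$c$ Secret]
Let $c\in[T]$. Draw $z$ uniformly from the circle $\R/\mathbb Z=[0,1)$.
Independently, for each $A\subseteq[M]$ with $1\le|A|\le c$, draw a centered
Gaussian $\zeta_A$ with
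\[
\Var\zeta_A=\frac{b^2}{|A|\binom{c}{|A|}} .
\]
The \emph{digit} of the secret is $\lfloor Bz\rfloor$. For $K\subseteq[M]$ with
$|K|=c$, and for $R\subseteq[M]$ with $|R|<c$ and $j\in[M]\setminus R$, the
\emph{hint} and the \emph{mark} are
\[
h(K)\doteq z+\sum_{\emptyset\ne A\subseteq K}\zeta_A\pmod 1,
\qquad
\Delta(R,j)\doteq b^{-2}\sum_{A\subseteq R}\zeta_{A\cup\{j\}} .
\]
\end{definition}

Simpler kinds of noise would not work. If the hints had independent noise, a
learner could average it away. If the noise were a sum of one term per
condition, signed combinations of hints could cancel all but one of those terms.
The variances above rule out every such attack, linear or not.

\begin{lemma}[Threshold Fingerprinting Identity]
\label{lem:finger}
For a level-$c$ secret, each mark has variance at most $b^{-2}$, and the noise
in each hint has variance at most $cb^2$. Furthermore, let
$R\subseteq S\subseteq[M]$ with $|R|<c$, and let $\mathcal H$ be generated by the
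hints $h(K)$ with $K\subseteq S$. Let $f$ be a bounded measurable function on
$[0,1)$ with mean zero, and put $F(z)\doteq-\int_0^zf$. Then
\[
\E[f(z)\mid\mathcal H]\ =\ \sum_{j\in S\setminus R}
\E\bigl[F(z)\,\Delta(R,j)\bigm|\mathcal H\bigr].
\]
\end{lemma}

The identity holds for \emph{every} $R$ of size less than $c$. Whichever
conditions have been identified so far, any correlation with $f(z)$ must show up
in the mark of a further condition in $S$.

\paragraph{The Hard Games}
We draw a game at random, using the following independent choices.
\begin{itemize}
\item Conditions $y_1,\dots,y_M$ are uniform in $[0,1]$, and $\D$ is uniform on
them.
\item Each player $p$ has an \emph{owner} $o_p$, uniform in $[M]$.
\item Each player $p$ has a level-$c$ secret for each $c\in[T]$. We denote its
parts by $z_{p,c}$, $\zeta_{p,c,A}$, $h_{p,c}$, and $\Delta_{p,c}$, and its digit
by $e_{p,c}$.
\end{itemize}
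Condition $y_i$ will look for fingerprints only among the players that $i$ owns.
A learner can study the tests run by its own conditions, but it cannot tell
which of the remaining players another condition will test.

For $z\in[0,1)^T$ with digits $e$, and for $t\le c\le T$, define
\[
f_{t,c}(a;z)\doteq g_{t,c}(a;e)-g_{t,c-1}(a;e),\qquad
F_{t,c}(a;z)\doteq-\int_0^{z_c}f_{t,c}(a;z_{<c},x)\,dx .
\]
The function $f_{t,c}$ depends only on $z_{\le c}$, has mean zero in $z_c$, and
is bounded by $2$ in absolute value. Hence $|F_{t,c}|\le1$. For $R\subseteq[M]$
with $|R|=t-1$ and $j\notin R$, define the \emph{score} of a player and the
\emph{statistic} of a condition by
\[
X_p(a;R,j)\doteq\sum_{c=t}^TF_{t,c}(a;z_p)\,\Delta_{p,c}(R,j),
\qquad
Z_i(s;R,j)\doteq\frac Mn\sum_{p:\,o_p=i}X_p(s_p;R,j).
\]

On a condition other than $y_1,\dots,y_M$, all utilities are zero. On the input
$(s,y_i)$, the simulator proceeds in two steps.
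\begin{enumerate}
\item \emph{Trace.} Start with $R=\emptyset$. While $|R|<m$ and some
$j\in[M]\setminus(R\cup\{i\})$ has $|Z_i(s;R,j)|>\theta$, add the least such $j$
to $R$. Let $j_1,\dots,j_{t-1}$ be the indices added, in order, and put
$j_t\doteq i$.
\item \emph{Pay.} If $o_p=i$, then $u_p(s;y_i)\doteq0$. Otherwise,
\[
u_p(s;y_i)\doteq U_t(\hat e_1,\dots,\hat e_t)(s_p),\qquad\text{where}\quad
\hat e_c\doteq\bigl\lfloor B\,h_{p,c}(\{j_1,\dots,j_c\})\bigr\rfloor .
\]
\end{enumerate}

Player $p$'s deviation will be $\phi_p\doteq\phi_{e_p}$. Appendix~\ref{app:lower}
shows that, at a profile drawn from the learner's output, the average gain from
these deviations falls short of $V$ by at most $11\delta$ in expectation. The
deviations depend only on the game, so the learner gains nothing by mixing over
many profiles.

\section{Data Complexity of Correlated Equilibria}
\label{sec:ce}

It remains to evaluate the online value. We use three known upper bounds:
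\begin{itemize}
\item $\bar V_T(\cce)=O(\sqrt{\ln k/T})$~\cite{cbl};
\item $\bar V_T(\ce)=O(\sqrt{k\ln k/T})$~\cite{blum};
\item for every $\epsilon\in(0,\frac12)$, there is
$T\le(\log k/\epsilon)^{O(1/\epsilon)}$ with
$\bar V_T(\ce)\le\epsilon$~\cite{dagan,peng}.
\end{itemize}
By the first bound and part 3 of Theorem~\ref{thm:upper},
$O(\log(nk)/\epsilon^2)$ conditions suffice for an $\epsilon$-coarse correlated
equilibrium. For correlated equilibria, we use the following variant of the tree
lower bounds of~\cite{dagan,peng}.

\begin{lemma}[Online Value of Swap Regret]
\label{lem:swap}
Let $r\ge2$ and $d,\ell\ge1$ be integers. If $k\ge2\cdot4^{r+1}r^d$ and
$T\le\ell r^d$, then
\[
V_T(\ce)\ \ge\ \frac1{160\sqrt\ell+8d+8}.
\]
\end{lemma}

Call a learner \emph{$\epsilon$-successful} if, in every $n$-player,
$k$-strategy simulation-based game, it outputs an $\epsilon$-correlated
equilibrium with probability at least $\frac12$.

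\begin{corollary}[Learning Correlated Equilibria]
\label{cor:ce}
There are positive absolute constants $c_0,C_0,k_0,\epsilon_0$ such that the
following hold for all $k\ge k_0$ and $\epsilon\le\epsilon_0$. Let
$N\doteq\min\{k/\epsilon^2,\ (\log k)^{1/\epsilon}\}$.
\begin{enumerate}
\item If $n\ge N^{C_0}\ln(2Q)$, then every $\epsilon$-successful
$(m,Q)$-learner has $m\ge N^{c_0}$. If in addition $\epsilon\le1/(64\log k)$,
then $m\ge c_0k/\epsilon^2$.
\item For every $n$, there are $\epsilon$-successful $(m,mnk)$-learners with
$m\le N^{C_0}\log(2n)$, and with $m=O((k\log k+\log n)/\epsilon^2)$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

For learners with subexponential query budgets, we have determined the minimax
ex ante $\Phi$-regret achievable from $m$ conditions in games with sufficiently
many players. It is the value of an adversarial online problem with $m+1$
rounds. In this regime, a single generic algorithm is optimal for every
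deviation class, and replaying old conditions brings no worst-case benefit. The
exponential gap between swap regret and external regret therefore reappears as a
gap in the data needed for correlated and coarse correlated equilibria.

Two questions remain open. The first is whether
$\mathrm{poly}(\log n,\log k,1/\epsilon)$ conditions suffice for a correlated
equilibrium when queries are unlimited. By Corollary~\ref{cor:ce}, any such
learner would need $\exp(n^{\Omega(1)})$ queries in the worst case. The second is
the least number of players at which reuse stops helping. For correlated
equilibria, we have located it only up to a polynomial.

\appendix

\section{Proofs for the Online Value and One-Pass Sampling}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Run an optimal plan against an adversary. Since $x_t(U_{<t})$ is
$\mathcal F_t$-measurable, the expected weighted gain of $\phi$ is at least
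$\sum_tw_t\gamma_t\ge\min_t\gamma_t$. It is also at most $V_T(\Phi)$. This proves
the first claim.

For equality, encode a plan by the numbers
$q_t(U_{<t},a)=w_t\,x_t(U_{<t})(a)$. These range over the polytope defined by
$q\ge0$, $\sum_aq_t(U_{<t},a)=w_t$, and $\sum_tw_t=1$. Let $P$ range over
distributions on the finite set $(\{0,1\}^k)^T\times\Phi$, and take
$\mathcal F_t=\sigma(U_{<t})$. The expected weighted gain is bilinear in $(q,P)$.
For fixed $P$ and $w$, its minimum over the $x_t$ is $\sum_tw_t\gamma_t(P)$. The
minimax theorem gives
\[
V_T(\Phi)=\max_P\min_t\gamma_t(P).
\]
With $w$ fixed to be uniform, it gives
$\bar V_T(\Phi)=\max_P\frac1T\sum_t\gamma_t(P)$.

Clearly $V_T\le\bar V_T$. For the other direction, take $P$ attaining
$\bar V_T$, and draw an independent uniform offset $o\in\{-(T-1),\dots,T-1\}$.
In round $\tau$, present $U_{\tau+o}$ if $1\le\tau+o\le T$, and the zero vector
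otherwise. Let $\mathcal F_\tau$ be generated by $o$ and the $U_t$ with
$t<\tau+o$. For each $\tau\in[T]$, each $t\in[T]$ equals $\tau+o$ with
probability $1/(2T-1)$. Every margin of the new adversary is therefore
$\sum_t\gamma_t(P)/(2T-1)\ge\bar V_T/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the analysis only, generate $U_{p,T}$ in the same way as the earlier
vectors. Let $x_{p,t}$ be the marginal of $\mu_t$ for player $p$, and put
$\bar U_{p,t}(a)\doteq\E_{s\sim\mu_t}[u_p(a,s_{-p})]$. This is the mean of
$U_{p,t}(a)$ given the earlier rounds. As $\mu_t$ is a product distribution, the
gain of player $p$ from $\phi$ under $\mu$ is
\begin{equation}
\label{eq:gain}
\sum_tw_t\,\E_{a\sim x_{p,t}}\bigl[\bar U_{p,t}(\phi(a))-\bar U_{p,t}(a)\bigr].
\end{equation}
With $U$ in place of $\bar U$, this sum is at most the regret of the plan.

The two sums have the same expectation, which proves part 1. By Hoeffding's
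inequality and a union bound, with probability at least $1-\beta$ all entries of
$U$ and $\bar U$ differ by at most $\sqrt{\ln(2nkT/\beta)/(2\ell)}$. This proves
part 2. With uniform weights, the difference between the two sums is a
martingale with increments bounded by $2/T$. Azuma's inequality and a union bound
over $(p,\phi)$ prove part 3.
\end{proof}

\section{Proof of the Data Lower Bound}
\label{app:lower}

We use a standard maximal inequality~\cite{dumbgen}. If $W_1,W_2,\dots$ are
finitely many independent random vectors in $\R^L$, then
\begin{equation}
\label{eq:max}
\E\Bigl\|\sum_p(W_p-\E W_p)\Bigr\|_\infty
\le\Bigl(8\ln(2L)\sum_p\E\|W_p\|_\infty^2\Bigr)^{1/2}.
\end{equation}
It follows from symmetrization, the sub-Gaussian maximal inequality for
Rademacher sums, and Jensen's inequality. We also use two standard bounds for
centered Gaussians $\xi_1,\dots,\xi_L$, not necessarily independent, with
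variances at most $v$:
\begin{equation}
\label{eq:gauss}
\E\max_l|\xi_l|\le\sqrt{2v\ln(2L)},\qquad \E\max_l\xi_l^2\le4v\ln(2L).
\end{equation}
The second follows from $\E\exp(\xi_l^2/(4v))\le\sqrt2$.

\subsection{Regret Trees}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Take the optimal adversary from Lemma~\ref{lem:dual}, and write
\[
\nu_t(H,a)\doteq\E[U_t(\phi(a))-U_t(a)\mid U_{<t}=H].
\]
Label the complete $B$-ary tree of depth $T$ at random, from the root down. If
the labels on the path to a node of depth $t-1$ form the history $H$, label its
children with independent draws from the law of $U_t$ given $U_{<t}=H$. At each
leaf, draw $\phi_e$ from the law of $\phi$ given the labels on the path. Each
root-to-leaf path then has the law of the adversary.

Fix $t$ and a node of depth $t-1$, and condition on its history $H$. The vector
$(g_{t,t-1}(a;e))_{a\in[k]}$ at this node is an average of $B$ independent vectors
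in $[-1,1]^k$, one per child, each with mean $\nu_t(H,\cdot)$.
By~\eqref{eq:max}, its expected sup-distance from $\nu_t(H,\cdot)$ is at most
$\sqrt{8\ln(2k)/B}$.

Now average $\min_a\nu_t(H,a)$ over all nodes of depth $t-1$. This average has
mean at least $V$. It is constant if $t=1$. Otherwise, it is an average of $B$
i.i.d.\ variables in $[-1,1]$, one per child of the root. In either case its
expected distance from its mean is at most $B^{-1/2}$.

The margins of the random tree therefore satisfy
\[
\E\sum_t(V-\gamma_t)_+\le\frac{T\bigl(\sqrt{8\ln(2k)}+1\bigr)}{\sqrt B}
\le4T\sqrt{\frac{\ln(2k)}B}\le\delta ,
\]
so some labeling has the required property.
\end{proof}

\subsection{The Fingerprinting Identity}

\begin{proof}[Proof of Lemma~\ref{lem:finger}]
Write $\Var\zeta_A=b^2\kappa_{|A|}$, where
\[
\kappa_q=\frac1{q\binom cq}=\int_0^1x^{q-1}(1-x)^{c-q}\,dx .
\]
For any set $R'$ of size $r<c$, the binomial theorem gives
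\begin{equation}
\label{eq:beta}
\sum_{A\subseteq R'}\kappa_{|A|+1}
=\int_0^1\sum_{q=0}^r\binom rqx^q(1-x)^{c-1-q}\,dx
=\int_0^1(1-x)^{c-1-r}\,dx=\frac1{c-r}.
\end{equation}
Hence $\Var\Delta(R,j)=b^{-2}/(c-|R|)\le b^{-2}$. The hint noise
$\xi_K\doteq\sum_{\emptyset\ne A\subseteq K}\zeta_A$ has variance
$b^2\sum_{q=1}^c1/q\le cb^2$.

Let $X\doteq\sum_{j\in S\setminus R}\Delta(R,j)$, and let $K\subseteq S$ have size
$c$. A variable $\zeta_{A\cup\{j\}}$ with $A\subseteq R$ occurs in $\xi_K$ exactly
when $j\in K$ and $A\subseteq R\cap K$. By~\eqref{eq:beta},
\begin{equation}
\label{eq:cov}
\Cov(X,\xi_K)=\sum_{j\in K\setminus R}\ \sum_{A\subseteq R\cap K}\kappa_{|A|+1}
=\frac{|K\setminus R|}{c-|R\cap K|}=1 .
\end{equation}

Let $h$ be the vector of hints on subsets of $S$, and let $\Psi$ be a bounded
measurable function of it. If $|S|<c$, then $h$ is empty and $\Psi$ is constant.
By~\eqref{eq:cov}, tilting the Gaussian law by the density
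$\exp(\lambda X-\frac12\lambda^2\Var X)$ shifts every $\xi_K$ with $K\subseteq S$
by $\lambda$. Shifting $z$ by $\lambda$ has the same effect on $h$. Since $z$ is
uniform on the circle and independent of the Gaussians,
\[
\E\Bigl[F(z)\,\Psi(h)\,e^{\lambda X-\frac12\lambda^2\Var X}\Bigr]
=\E\bigl[F(z)\,\Psi(h+\lambda\mathbf 1)\bigr]
=\E\bigl[F(z-\lambda)\,\Psi(h)\bigr].
\]
Because $f$ has mean zero, $F$ is Lipschitz on the circle, with $F'=-f$ almost
everywhere. By dominated convergence we may differentiate at $\lambda=0$, which
gives $\E[F(z)X\Psi(h)]=\E[f(z)\Psi(h)]$. As $\Psi$ was arbitrary, the identity
follows.
\end{proof}

Fix $S\subseteq[M]$. Let $\mathcal H_p$ be generated by all of player $p$'s
hints on subsets of $S$, at all levels.

\begin{lemma}[Scores Account for Knowledge of the Future]
\label{lem:score}
For all $t\in[T]$, $a\in[k]$, and $R\subseteq S$ with $|R|=t-1$,
\[
\E\bigl[g_t(a;e_p)-g_{t,t-1}(a;e_p)\bigm|\mathcal H_p\bigr]
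=\sum_{j\in S\setminus R}\E\bigl[X_p(a;R,j)\bigm|\mathcal H_p\bigr].
\]
\end{lemma}

\begin{proof}
Fix $c\ge t$, and condition on player $p$'s secrets at all levels other than
$c$. Then $f_{t,c}(a;z_p)$ is a fixed mean-zero function of $z_{p,c}$. Since
$|R|<c$, Lemma~\ref{lem:finger} applies. By the tower property,
\[
\E[f_{t,c}(a;z_p)\mid\mathcal H_p]
=\sum_{j\in S\setminus R}\E[F_{t,c}(a;z_p)\Delta_{p,c}(R,j)\mid\mathcal H_p].
\]
Sum over $c=t,\dots,T$. The left-hand side telescopes.
\end{proof}

\subsection{The Trace Stays Inside the Sample}

For the rest of this appendix, assume that
\begin{equation}
\label{eq:n}
n\ \ge\ 441\Bigl(\frac{MT^3}{b\delta}\Bigr)^2\ln(2MQ).
\end{equation}
Fix an $(m,Q)$-learner, and extend it so that it ends by drawing a profile from
its output $\mu$. Its sample is $y_{i_1},\dots,y_{i_m}$, where the indices are
uniform in $[M]$ and independent of the game. We condition throughout on these
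indices and on all of the learner's coins. Put $S\doteq\{i_1,\dots,i_m\}$.

The \emph{restricted trace} is the trace of Section~\ref{sec:lower}, with the
candidates $j$ limited to $S$. The \emph{restricted simulator} uses the
restricted trace on $y_i$ for $i\in S$, and returns zeros on every other
condition. We analyze the learner's run against the restricted simulator, and
write $s$ for its final profile in that run.

Call player $p$ \emph{exposed} if $o_p\in S$. The \emph{$S$-part} of a player's
secrets consists of all its $z_{p,c}$ and all its $\zeta_{p,c,A}$ with
$A\subseteq S$. We use two $\sigma$-fields $\View\subseteq\mathcal G$.
\begin{itemize}
\item The \emph{view} $\View$ is generated by $(y_i)_{i\in S}$, the set of exposed
players, their owners and $S$-parts, and $\mathcal H_p$ for every player $p$.
\item $\mathcal G$ is generated by $(y_i)_{i\in S}$ and by the owners and
$S$-parts of all players.
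\end{itemize}
For $i\in S$, the restricted trace uses only the $S$-parts of exposed players,
and the payment uses only hints on subsets of $S$. The entire restricted run,
including $s$, is therefore $\View$-measurable.

\begin{lemma}[Soundness]
\label{lem:sound}
With probability at least $1-\delta$, the real run coincides with the restricted
run, and the real and restricted traces at $(s,y_i)$ coincide for every
$i\in[M]$.
\end{lemma}

\begin{proof}
The $y_j$ with $j\notin S$ are uniform and independent of $\View$. Almost surely,
the restricted run queries none of them.

Let $s'$ be the profile in one of the queries of the restricted run, or let
$s'=s$. Fix $i\in[M]$, $R\subseteq S$, and $j\notin S$. The marks
$\Delta_{p,c}(R,j)$ involve only variables $\zeta_{p,c,A}$ with $j\in A$. They are
thus independent of $\mathcal G$, and they are independent across pairs $(p,c)$.
Their coefficients in $Z_i(s';R,j)$ are $\mathcal G$-measurable and at most $M/n$
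in absolute value. Given $\mathcal G$, the statistic $Z_i(s';R,j)$ is therefore a
centered Gaussian with variance at most $M^2T/(nb^2)$.

By a union bound and~\eqref{eq:n}, the probability that any of these statistics
exceeds $\theta$ in absolute value is at most
\[
2(Q+1)M^22^m\exp\Bigl(-\frac{n\theta^2b^2}{2M^2T}\Bigr)
\le4QM^22^m(2MQ)^{-220T^3}\le\frac1M\le\delta .
\]
If none does, the real trace never adds an index outside $S$ at any of these
profiles, so it equals the restricted trace there. By induction on the queries,
the two runs coincide.
\end{proof}

\subsection{The Traced Round Is Not Anticipated}

Let $I$ be the set of unexposed players. For $t\in[T]$, define
\[
Y_t\doteq\frac1n\sum_{p\in I}\bigl(g_t(s_p;e_p)-g_{t,t-1}(s_p;e_p)\bigr).
\]
This measures how much the profile $s$ anticipates the digits from round $t$
onward. For $i\notin S$, let $R_i\subseteq S$ be the set found by the restricted
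trace at $(s,y_i)$, and put $t_i\doteq|R_i|+1\le T$.

\begin{lemma}[Completeness]
\label{lem:complete}
For every $i\notin S$,
\[
\E|Y_{t_i}|\ \le\ \delta+\frac{12MT^3}{b\sqrt n}+6\sqrt{\frac Tn}.
\]
\end{lemma}

\begin{proof}
Apart from $(y_i)_{i\in S}$, the view consists of one function of each player's
owner and secrets. Hence the players remain independent given $\View$. For
$p\in I$, the owner $o_p$ is conditionally uniform on $[M]\setminus S$ and
independent of $p$'s secrets, and the conditional law of those secrets is their
law given $\mathcal H_p$. Since $s$ is $\View$-measurable,
Lemma~\ref{lem:score} shows that for every fixed $R\subseteq S$,
\begin{equation}
\label{eq:account}
\sum_{j\in S\setminus R}\E[Z_i(s;R,j)\mid\View]
=\frac M{M-|S|}\,\E[Y_{|R|+1}\mid\View].
\end{equation}

Define the deviations
\[
D_i\doteq\max_{R\subseteq S,\ j\in S\setminus R}
\bigl|Z_i(s;R,j)-\E[Z_i(s;R,j)\mid\View]\bigr|,
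\qquad
D'\doteq\max_{t\in[T]}\bigl|Y_t-\E[Y_t\mid\View]\bigr| .
\]
We have $|Z_i(s;R_i,j)|\le\theta$ for all $j\in S\setminus R_i$. If $|R_i|<m$,
this is the stopping rule of the trace. If $|R_i|=m$, then $R_i=S$ and there is
no such $j$. Equation~\eqref{eq:account} holds almost surely for all $R$ at once,
so we may evaluate it at $R=R_i$. This gives
\begin{equation}
\label{eq:Y}
|Y_{t_i}|\le m(\theta+D_i)+D' .
\end{equation}

To bound $D_i$, apply~\eqref{eq:max} conditionally on $\View$ to the vectors
\[
W_p=\Bigl(\tfrac Mn\,\mathbf 1[o_p=i]\,X_p(s_p;R,j)\Bigr)_{R,j},
\qquad p\in I .
\]
They have $L\le m2^{m-1}$ coordinates, and $\ln(2TL)\le2T$. Whatever $s_p$ is,
\[
\|W_p\|_\infty\le\frac{MT}n\max_{c,R,j}|\Delta_{p,c}(R,j)| ,
\]
where the maximum is over at most $TL$ marks. By~\eqref{eq:gauss}, the square of
this maximum has expectation at most $8T/b^2$. Taking expectations over $\View$
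and using Jensen's inequality,
\[
\E D_i\le\Bigl(8\cdot2T\cdot n\cdot\frac{M^2T^2}{n^2}\cdot\frac{8T}{b^2}
\Bigr)^{1/2}\le\frac{12MT^2}{b\sqrt n}.
\]
The summands of $Y_t$ are bounded by $2/n$, so the same argument gives
$\E D'\le\sqrt{32\ln(2T)/n}\le6\sqrt{T/n}$. Substitute these bounds
into~\eqref{eq:Y}, and use $m\theta\le\delta$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the average gain under condition $y_i$, and in the expected game, by
\[
G_i(s)\doteq\frac1n\sum_p\bigl[u_p(\phi_p(s_p),s_{-p};y_i)-u_p(s;y_i)\bigr],
\qquad
G(s)\doteq\frac1M\sum_{i=1}^MG_i(s).
\]
We first show that $\E(V-G)_+\le11\delta$ at the learner's final profile.

\emph{Most hints are correct.}
Call player $p$ \emph{clean} if $\lfloor Bh_{p,c}(K)\rfloor=e_{p,c}$ for every
level $c$ and every $K\subseteq[M]$ of size $c$. This can fail at level $c$ only
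if the distance from $z_{p,c}$ to the nearest multiple of $1/B$ is at most the
largest absolute hint noise at that level. There are at most $M^T$ hints, and
their noise is independent of $z_{p,c}$. By Lemma~\ref{lem:finger},
\eqref{eq:gauss}, and the choice of $b$,
\[
\Prob(p\text{ is not clean})\le T\cdot2B\cdot bT\sqrt{2\ln(2M)}\le\delta .
\]

\emph{The margins concentrate.}
The digit sequences $e_p$ are independent and uniform. By~\eqref{eq:max}, the
deviation
\[
D''\doteq\max_{t\in[T]}\Bigl|\frac1n\sum_p\min_ag_{t,t-1}(a;e_p)-\gamma_t\Bigr|
\]
has $\E D''\le\sqrt{8\ln(2T)/n}\le3\sqrt{T/n}$.

\emph{The gain under an unseen condition.}
Let $\alpha_{\rm err}$, $\alpha_{\rm exp}$, and $\alpha_i$ be the fractions of
players that are, respectively, not clean, exposed, and owned by $i$. Assume the
event of Lemma~\ref{lem:sound}. Fix $i\notin S$ and put $t=t_i$.

The trace under $y_i$ reads only the strategies of players owned by $i$. A
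deviation by any other player therefore leaves it unchanged. If such a player is
clean, its term in $G_i(s)$ is exactly $g_t(s_p;e_p)$. If it is not clean, its
term differs from $g_t(s_p;e_p)$ by at most $2$. A player owned by $i$ has term
$0$, which differs from $g_t(s_p;e_p)$ by at most $1$. Thus
\begin{align*}
G_i(s)&\ge\frac1n\sum_pg_t(s_p;e_p)-2\alpha_{\rm err}-\alpha_i\\
&\ge\frac1n\sum_pg_{t,t-1}(s_p;e_p)+Y_t
  -2\alpha_{\rm exp}-2\alpha_{\rm err}-\alpha_i\\
&\ge V-\delta-D''-|Y_t|-2\alpha_{\rm exp}-2\alpha_{\rm err}-\alpha_i ,
\end{align*}
where the last step uses Lemma~\ref{lem:tree}.

\emph{Averaging.}
For $i\in S$, and outside the event of Lemma~\ref{lem:sound}, we use the trivial
bound $V-G_i\le2$. We also have $\E\alpha_{\rm exp}\le m/M$,
$\E\alpha_{\rm err}\le\delta$, and $\sum_i\alpha_i=1$. By
Lemma~\ref{lem:complete}, the final profile $s^{\rm real}$ of the real run
satisfies
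\begin{align*}
\E\bigl(V-G(s^{\rm real})\bigr)_+
&\le2\delta+\frac{2m}M+\delta+3\sqrt{\frac Tn}
+\Bigl(\delta+\frac{12MT^3}{b\sqrt n}+6\sqrt{\frac Tn}\Bigr)
+\frac{2m}M+2\delta+\frac1M\\
&\le6\delta+\frac{4m+1}M+\frac{21MT^3}{b\sqrt n}\ \le\ 11\delta ,
\end{align*}
by~\eqref{eq:params} and~\eqref{eq:n}.

\emph{Fixing a game.}
This bound holds for every choice of the sample indices and the coins, so it
also holds on average over them. Hence some realization of the game, with
distinct $y_1,\dots,y_M$, satisfies
\[
\E\,\E_{s\sim\mu}\bigl(V-G(s)\bigr)_+\le11\delta ,
\]
where the outer expectation is over the sample and the coins. In this game the
deviations $\phi_p$ are fixed. Every distribution $\mu'$ therefore has
$\Reg_\Phi(\mu')\ge\E_{s\sim\mu'}G(s)$. Taking $\mu'=\E\mu$ gives
$\Reg_\Phi(\E\mu)\ge V-11\delta$. Taking $\mu'=\mu$ and using Jensen's inequality
gives $\E(V-\Reg_\Phi(\mu))_+\le11\delta$.

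Finally, by~\eqref{eq:params}, the right-hand side of~\eqref{eq:n} is
\[
O\bigl(T^{16}\delta^{-10}(\ln k)^2\ln^2(2M)\ln(2Q)\bigr)
=O\bigl((m/\delta)^{17}(\ln k)^2\ln(2Q)\bigr).
\]
Replacing $\delta$ by $\delta/11$ proves the theorem.
\end{proof}

\section{Proofs for Correlated Equilibria}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
We construct an adversary and apply Lemma~\ref{lem:dual}.

\emph{Strategies.}
Take the complete $r$-ary tree of depth $d$, and number its leaves $1,\dots,r^d$
from left to right. Draw independent uniform symbols
$\sigma_1,\dots,\sigma_{r^d+1}\in[4]$. Give each node $v$ the \emph{checkpoints}
$c_1(v)\le\dots\le c_{r+1}(v)$, defined as follows. For $q\le r$, let $c_q(v)$ be
the first leaf below the $q$-th child of $v$, or $v$ itself if $v$ is a leaf. Let
$c_{r+1}(v)$ be one more than the last leaf below $v$. Here a leaf counts as
being below itself.

A strategy is a pair $a=(v,\omega)$, where $\omega\in[4]^{r+1}$ is a guess of the
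symbols $(\sigma_{c_1(v)},\dots,\sigma_{c_{r+1}(v)})$. There are at most
$2r^d4^{r+1}\le k$ such pairs. Any remaining strategies duplicate a fixed pair,
with the same payoffs and the same image under $\phi$.

\emph{Payoffs and deviation.}
Let $j(a)\in\{0,\dots,r+1\}$ be the length of the longest correct prefix of
$\omega$. For a leaf $\tau$, let $\rho(v,\tau)$ be the number of indices $q$ with
$c_q(v)\le\tau$. Define
\[
W_\tau(a)\doteq-\dist(v,\tau)-2\cdot\mathbf 1[j(a)<\rho(v,\tau)],
\]
where $\dist$ is distance in the tree. This depends only on
$\sigma_1,\dots,\sigma_\tau$.

Let $v^{(j)}$ be the parent of $v$ if $j\in\{0,r+1\}$, and the $j$-th child of
$v$ otherwise. If that node does not exist, put $v^{(j)}=v$. Whenever
$v\ne\tau$, the node $v^{(\rho(v,\tau))}$ is the neighbor of $v$ on the path to
$\tau$. The deviation $\phi$ maps $a$ to the node $v^{(j(a))}$, paired with the
fully correct guess for that node.

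Write $j=j(a)$ and $\rho=\rho(v,\tau)$. The gain $W_\tau(\phi(a))-W_\tau(a)$
falls into three cases.
\begin{itemize}
\item If $j<\rho$, the deviation removes the penalty and moves at most one step.
The gain is at least $1$.
\item If $j=\rho$ and $v\ne\tau$, it moves one step toward $\tau$. The gain is
$1$.
\item Otherwise, the gain is at least $-1$. For $v\ne\tau$, this case requires
$\rho\le r$ and $\omega_{\rho+1}=\sigma_{c_{\rho+1}(v)}$, where
$c_{\rho+1}(v)>\tau$. For $v=\tau$, it requires $\omega_1=\sigma_\tau$.
\end{itemize}
Hence
\begin{equation}
\label{eq:swapgain}
W_\tau(\phi(a))-W_\tau(a)\ge1-2\cdot\mathbf 1[E_{a,\tau}],
\end{equation}
where $E_{a,\tau}$ is either empty, or the event that one specified symbol
$\sigma_c$ with $c\ge\tau$ takes one specified value.

\emph{Rounds.}
Put $\eta\doteq1/(10\sqrt\ell)$. Visit the leaves in order, spend $\ell$ rounds at
each, and stop after $T$ rounds. In each round at leaf $\tau$, draw a fresh
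signal $\chi$, which is $\sigma_\tau$ with probability $\eta$ and is uniform on
$[4]$ otherwise. Let $W^\chi_\tau$ be $W_\tau$ computed with $\chi$ in place of
$\sigma_\tau$, and let $\bar W_\tau$ be the average of $W_\tau^1,\dots,W_\tau^4$.
The unnormalized payoff vector is
\[
\tilde U\doteq W_\tau^\chi-(1-\eta)\bar W_\tau .
\]
Given all the symbols and all earlier signals, its mean is $\eta W_\tau$. Since
$|W^\chi_\tau-\bar W_\tau|\le2$ and $-2d-2\le\bar W_\tau\le0$, its entries lie in
a fixed interval of length $4+\eta(2d+2)$.

Let $\mathcal F$ be generated by $\sigma_1,\dots,\sigma_{\tau-1}$ and the earlier
signals. It determines all earlier payoffs. Put
$\pi\doteq\max_x\Prob(\sigma_\tau=x\mid\mathcal F)\ge\frac14$. The symbols after
$\sigma_\tau$ are uniform given $\mathcal F$, so
$\Prob(E_{a,\tau}\mid\mathcal F)\le\pi$ for every $a$.

Given $\sigma_\tau$, the law of one signal has $\chi^2$-divergence $3\eta^2$ from
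the uniform law. By Pinsker's inequality, the law of at most $\ell$ signals is
within total variation distance $\sqrt{3\ell\eta^2/2}\le\frac18$ of uniform. Now
$\E\pi$ is the best probability of guessing $\sigma_\tau$ from these signals, so
$\E\pi\le\frac38$. By~\eqref{eq:swapgain},
\[
\E\Bigl[\min_a\E\bigl[\tilde U(\phi(a))-\tilde U(a)\bigm|\mathcal F\bigr]\Bigr]
\ge\eta\,(1-2\E\pi)\ge\frac\eta4 .
\]
After rescaling the payoffs to $[0,1]$, every margin is at least
\[
\frac{\eta}{4\,(4+\eta(2d+2))}=\frac1{160\sqrt\ell+8d+8}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ce}]
Take $\epsilon_0\le1/672$ and $k_0$ large. Note that
$N\ge\max\{1/\epsilon,\log k\}$. If $\epsilon\le1/(64\log k)$, then
$(\log k)^{1/\epsilon}\ge2^{1/\epsilon}\cdot2^{1/\epsilon}\ge k/\epsilon^2$, so
$N=k/\epsilon^2$.

\emph{Part 1.}
We first find $T_0$ such that $V_T(\ce)\ge2\epsilon$ for all $T\le T_0$.

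Suppose that $\epsilon\le1/(64\log k)$. Apply Lemma~\ref{lem:swap} with $r=2$,
$d=\lfloor\log k\rfloor-7$, and $\ell=\lfloor(640\epsilon)^{-2}\rfloor$. Then
$2\cdot4^3\cdot2^d\le k$. Also, $160\sqrt\ell\le1/(4\epsilon)$ and
$8d+8\le1/(8\epsilon)$. So we may take $T_0=\ell2^d=\Omega(k/\epsilon^2)$.

Suppose instead that $\epsilon>1/(64\log k)$. Apply the lemma with
\[
\ell=1,\qquad r=\lfloor\tfrac14\log k\rfloor-2,\qquad
d=\min\bigl\{\lfloor1/(32\epsilon)\rfloor,\ \lfloor\log_r\sqrt k\rfloor\bigr\}.
\]
Then $2\cdot4^{r+1}\le\sqrt k$ and $r^d\le\sqrt k$, and
$168+8d\le1/(2\epsilon)$. For large $k$ we have $r\ge\sqrt{\log k}$ and
$k/\epsilon^2\le k^2$. So we may take
\[
T_0=r^d\ge\min\bigl\{(\log k)^{1/(128\epsilon)},\ k^{1/3}\bigr\}\ge N^{1/128}.
\]

Now consider an $(m,Q)$-learner with $1\le m<\min\{T_0,N\}$; a learner with
$m=0$ may be given one unused condition. If $C_0$ is large enough, then
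$n\ge N^{C_0}\ln(2Q)$ implies~\eqref{eq:players} with $\delta=\epsilon/4$. Since
$V_{m+1}(\ce)\ge2\epsilon$, Theorem~\ref{thm:main} and Markov's inequality give a
game in which $\Prob(\Reg_{\ce}(\mu)\le\epsilon)\le\frac14$. The learner is
therefore not $\epsilon$-successful. Both claims follow for small enough $c_0$.

\emph{Part 2.}
Part 3 of Theorem~\ref{thm:upper}, with the bound of~\cite{blum} and
$|\ce|=k^k$, gives a learner with $m=O((k\log k+\log n)/\epsilon^2)$. This is at
most $N^{C_0}\log(2n)$ whenever $N=k/\epsilon^2$.

In the remaining case, $N=(\log k)^{1/\epsilon}$ and $\epsilon>1/(64\log k)$.
The bound of~\cite{dagan,peng} then gives $V_T(\ce)\le\epsilon/2$ for some
$T\le(\log k)^{O(1/\epsilon)}$. Part 2 of Theorem~\ref{thm:upper}, with batch
size $O(\log(nkT)/\epsilon^2)$, gives a learner with
$m\le N^{C_0}\log(2n)$.
\end{proof}

\end{document}
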